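# Training Structured Neural Networks Without Stationary Points: Convergence and Manifold Identification Under Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for training neural networks (NNs) with a sparsity-inducing regularizer say that the iterates acquire the structure of the stationary point they approach. When normalization makes the loss invariant to the scale of the regularized weights, the objective has no stationary point, not even an approximate one. This paper determines what regularized training computes in that case.

With step sizes scaled to the weight norms, we prove that the normalized weights converge. For every regularization weight, the limit is a critical point of the *unregularized* loss, and among such points it is stationary for an explicit scale-free measure of sparsity. This holds for the subgradient flow on nonsmooth networks, and almost surely for a restarted dual averaging method on smooth ones. The method identifies the sparsity pattern of its limit in finitely many rounds, under conditions that are generic for $\ell_1$-regularized interpolation.

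The analysis rests on an extension of Łojasiewicz's theorem to time-dependent objectives. Every bounded subgradient trajectory of a function that is semialgebraic, or globally subanalytic, jointly in space and time has finite length.

## 1 Introduction

A standard way to obtain a sparse NN is to minimize

$$F(W):=f(W)+\lambda\psi(W),\qquad \psi(W):=\sum_{I\in\mathcal G}w_I\|W_I\|, \tag{1}$$

where $f=\mathbb E f_\xi$ is the expected loss and $\psi$ is the group-LASSO norm. Huang & Lee (2022) asked when the network returned by a stochastic method is itself sparse, and answered through manifold identification (Hare & Lewis, 2004). If the iterates of their algorithm RMDA converge and move slowly enough, the limit is stationary. If it is also nondegenerate, the iterates share its zero pattern after finitely many steps. Lee & Wright (2012) and Duchi & Ruan (2021) treat convex problems, and Qiu et al. (2023) remove the convergence hypothesis for a normal-map method. All these results concern a stationary point of (1).

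The largest networks in the experiments of Huang & Lee, VGG19 and ResNet50, follow each convolution by batch normalization. Up to a numerical stabilizer, their loss does not change when a filter is rescaled. Shrinking the filters then lowers $\psi$ at no cost, so (1) has no stationary point. That norm penalties behave unusually under normalization has long been noticed (van Laarhoven, 2017; Ye et al., 2018). For weight decay the effect is understood, because that penalty only changes the effective learning rate (Li & Arora, 2020). A sparsity penalty also turns the weights, and the question is where it takes them.

For example, let $f(x)=(x_1+x_2-x_3)^2/\|x\|^2$ and $\psi(x)=\|x\|_1$. The directions $(1,1,2)$ and $(1,0,1)$ both have zero loss, and $F$ tends to its infimum along either ray. The infimum therefore does not distinguish the sparse network from the dense one. Any preference has to come from the training dynamics.

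We show that, after an exact change of variables, these dynamics descend the time-dependent objective

$$f(X)+\frac1t\Psi(X),\qquad \Psi(X):=\psi(X)-\sum_{b=1}^m\log\|X_b\|, \tag{2}$$

where $X_1,\dots,X_m$ are the normalized blocks. The weight $\lambda$ has disappeared, and a barrier now keeps each block away from zero.

Convergence for (2) lies outside the existing theory. Łojasiewicz's theorem and its extensions (Łojasiewicz, 1984; Kurdyka, 1998; Bolte et al., 2007) concern a fixed objective. They tolerate perturbations of size $t^{-1-\delta}$ (Huang & Takáč, 2001; Chill & Jendoubi, 2003), but a perturbation of size $1/t$ can rotate a point forever. The theory of nonintegrable vanishing regularization assumes convexity (Attouch & Cominetti, 1996; Attouch & Czarnecki, 2010). We prove a convergence theorem that needs neither convexity nor a decay condition.

Our contributions are as follows.

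- ***A Łojasiewicz theorem for time-dependent objectives***: Bounded subgradient trajectories of a jointly definable function $\Phi(x,t)$ have finite length (Theorem 1).
- ***Convergence without bias***: On nonsmooth normalized networks, the weight directions converge to a critical point of $f$ itself. The regularizer only selects among such points, through $\Psi$ (Theorem 2).
- ***A stochastic algorithm***: The same holds almost surely for restarted RMDA on smooth networks, for any momentum and with no hypothesis on the iterates (Theorem 3).
- ***Structure identification***: The algorithm finds the zero pattern of its limit in finite time under regularity and nondegeneracy (Theorem 4). Both are generic for $\ell_1$-regularized interpolation (Corollary 1).

The closest results in learning theory are those of Lyu & Li (2020) and Ji & Telgarsky (2020) on homogeneous networks whose weights diverge. Boursier et al. (2025) study a small constant weight decay near a smooth manifold of minimizers. Our proof of Theorem 1 borrows two ideas. One is the rescaled control function from the proof of Thom's gradient conjecture by Kurdyka et al. (2000). The other is the uniform length bound for curves of least slope (D'Acunto & Kurdyka, 2021). Daniilidis & Drusvyatskiy (2017) proved a related finite-length theorem for sweeping by definable moving sets.

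## 2 Algorithm

Write $W=(W_0,W_1,\dots,W_m)$. The blocks $W_1,\dots,W_m$ are normalized, and $W_0$ collects any other parameters. For $r\in(0,\infty)^m$, let $r\circ W:=(W_0,r_1W_1,\dots,r_mW_m)$, where a scalar $r$ means equal entries. We assume throughout that

$$f(r\circ W)=f(W)\quad\text{on}\quad\Omega:=\{W: W_b\ne0,\ b=1,\dots,m\}.$$

The groups in $\mathcal G$ partition the coordinates of $W_1,\dots,W_m$ and may cut across blocks. Any penalty on $W_0$ is counted in $f$. Put $\underline w:=\min_I w_I>0$ and $\bar w:=\sum_Iw_I$, and let $\partial$ denote the Clarke subdifferential.

For $g\in\partial f(W)$ and $v\in\partial\psi(W)$, invariance and homogeneity give

$$\langle g_b,W_b\rangle=0\quad(b\ge1),\qquad \sum_{b\geq1}\langle v_b,W_b\rangle=\psi(W). \tag{3}$$

Hence $\|g+\lambda v\|\ge\lambda\underline w$ everywhere on $\Omega$, and the ordinary subgradient flow of $F$ cannot remain in $\Omega$ for all time.

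The curvature of $f$ in block $b$ scales as $\|W_b\|^{-2}$. We therefore scale the step of that block by $\|W_b\|^2$, as in Badrinarayanan et al. (2015). Allowing $\lambda$ to vary, we study for $t\ge1$ the flow

$$\dot W\in-A(W)\big(\partial f(W)+\lambda(t)\partial\psi(W)\big),\qquad A(W):=\operatorname{diag}(1,\|W_1\|^2,\dots,\|W_m\|^2). \tag{4}$$

With a single block, no $W_0$ and constant $\lambda$, its orbits are those of the ordinary flow.

Let $\Lambda>0$ be a primitive of $\lambda$, and set $X:=\Lambda\circ W$ and $\epsilon:=\lambda/\Lambda$. If $g\in\partial f(W)$, then $\Lambda^{-1}\circ g\in\partial f(X)$. Also $\partial\psi(W)=\partial\psi(X)$. For $b\geq1$ we get $\dot X_b=\epsilon X_b-\|X_b\|^2(g_b/\Lambda+\epsilon v_b)$, that is,

$$\dot X\in-A(X)\big(\partial f(X)+\epsilon(t)\partial\Psi(X)\big). \tag{5}$$

For constant $\lambda$ we take $\Lambda=\lambda t$, which gives (2).

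Algorithm 1 is the stochastic counterpart, with $\lambda$ constant and $W_0$ frozen and omitted. Each round runs RMDA in coordinates where the blocks have unit norm. As in the experiments of Huang & Lee (2022), RMDA is restarted whenever its learning rate changes.

> **Algorithm 1: Restarted RMDA for normalized networks**
>
> **Input:** $W^1\in\Omega$, $\lambda>0$, $L>0$, momentum factors $c_j\in[0,1]$.
>
> For $k=1,2,\dots$:
>
> 1. Set $r_b\leftarrow\|W^k_b\|$, $U^0\leftarrow r^{-1}\circ W^k$, and $\psi_k(U):=\lambda\psi(r\circ U)$.
> 2. Set $h_k\leftarrow(8L+4\lambda\bar w\max_br_b)^{-1}$, $T\leftarrow k^3$, and $\eta\leftarrow h_k/\sum_{i\le T}\sqrt{i/T}$.
> 3. For $j=1,\dots,T$, draw a fresh sample $\xi_j$ and set
> $$\bar g_j\leftarrow\frac{\sum_{i\le j}\sqrt i\,\nabla f_{\xi_i}(U^{i-1})}{\sum_{i\le j}\sqrt i},\qquad\gamma_j\leftarrow\eta\sum_{i\le j}\sqrt{i/j},$$
> $$\tilde U^j\leftarrow\operatorname{prox}_{\gamma_j\psi_k}(U^0-\gamma_j\bar g_j),\qquad U^j\leftarrow(1-c_j)U^{j-1}+c_j\tilde U^j.$$
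> 4. Set $W^{k+1}\leftarrow r\circ\tilde U^T$.

Each inner iteration uses one stochastic gradient. The proximal step is soft thresholding when every group lies within a block. Otherwise it requires solving one scalar equation per group (Deleu & Bengio, 2021).

## 3 Analysis

*Definable* means definable in a fixed polynomially bounded o-minimal structure (van den Dries & Miller, 1996). In applications we take the one generated by restricted analytic functions and real powers, which contains all semialgebraic and globally subanalytic functions. A function on $\Omega$ is *locally definable* if its restrictions to compact semialgebraic sets are definable.

**Definition 1.** A *field* for a locally Lipschitz function $\Phi$ is a set-valued map $D$ with nonempty values and the following property. Along every absolutely continuous curve $z$, for almost every $s$,
$$(\Phi\circ z)'(s)=\langle d,z'(s)\rangle\quad\text{for all }d\in D(z(s)).$$

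This is the chain rule of conservative fields (Bolte & Pauwels, 2021). The Clarke subdifferential of a definable locally Lipschitz function is a definable field (Davis et al., 2020, Theorem 5.8).

The next notion replaces stationarity of $F$.

**Definition 2.** A point $X^*\in\Omega$ is *bilevel stationary* if there are $X^k\to X^*$ and $t_k\to\infty$ such that
$$\operatorname{dist}\big(0,\ t_k\,\partial f(X^k)+\partial\Psi(X^k)\big)\to0.$$

Dividing by $t_k$ shows that $0\in\partial f(X^*)$, and (3) shows that $\psi(X^*)=m$. The definition is a sequential KKT condition (Andreani et al., 2011) for

$$\min_X\ \Psi(X)\quad\text{subject to}\quad f(X)\le f(X^*). \tag{6}$$

Suppose that $f-f(X^*)=\frac12\|R\|^2$ near $X^*$ for a $C^1$ map $R$ with surjective derivative. Then the vectors $t_kR(X^k)$ are bounded, and we recover the usual condition $0\in\partial\Psi(X^*)+DR(X^*)^\top y$ for some $y$.

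Minimizing over the common scale of the blocks shows that (6) amounts to minimizing the scale-free ratio
$$\psi(W)\Big/\prod_{b=1}^m\|W_b\|^{1/m}.$$

### 3.1 Theoretical Results

We begin with estimates for an arbitrary time-dependent function. Part (c) is a Łojasiewicz inequality that is uniform as $t\to\infty$.

**Lemma 1.** *Let $K\subset\mathbb R^n$ be compact and definable. Let $G$ be definable and locally Lipschitz on $K\times[t_0,\infty)$, where $t_0\geq1$, with a definable field whose elements at $(x,t)$ are written $(P,Q/t)$. The following hold for large $t$, uniformly over $x\in K$ and over these elements.*

*(a) $|Q|\le C(1+|G|+\|P\|)$ for some $C$.*

*(b) For each $M$ there is $\beta>0$ such that $|Q|\le t^{-\beta}$ whenever $|G|\le M$ and $\|P\|\le M$.*

*(c) For each $a\in\mathbb R$ there are $\theta\in[\frac12,1)$ and $\alpha,\delta>0$ such that $|G-a|^\theta\le\|P\|+t^{-\alpha}$ whenever $|G-a|\le\delta$.*

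These estimates lead to the general convergence theorem. It does not even require $\Phi(\cdot,t)$ to have a limit.

**Theorem 1.** *Let $K\subset\mathbb R^n$ be compact and definable, and let $\Phi$ be definable and locally Lipschitz on $K\times[1,\infty)$ with a definable field $D$. Let $x:[1,\infty)\to K$ be locally absolutely continuous. Suppose that for almost every $t$,*
$$\dot x(t)=-A(t)p\quad\text{for some }(p,q)\in D(x(t),t),$$
*where $A(t)$ is symmetric with eigenvalues in $[\kappa,1/\kappa]$ for a fixed $\kappa>0$. Then $\int_1^\infty\|\dot x\|\,dt<\infty$. In particular, $x(t)$ converges.*

Before applying it, we record that Definition 2 remains restrictive when $f$ is nonsmooth or degenerate.

**Lemma 2.** *If $f$ is locally Lipschitz and locally definable, the pair $(f,\Psi)$ takes only finitely many values on the bilevel stationary points in any compact subset of $\Omega$.*

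**Theorem 2.** *Let $f$ be locally Lipschitz and locally definable. Suppose $f(W)\to\infty$ as $\|W_0\|\to\infty$, uniformly in the other blocks. Let $\Lambda(t)\to\infty$, with $\epsilon=\Lambda'/\Lambda$ positive, bounded, $C^1$ and definable.*

*Then every maximal solution of (4) exists for all $t\ge1$, and $X=\Lambda\circ W$ has finite length and converges to some $X^*\in\Omega$. In particular, every direction $W_b/\|W_b\|$ converges. Moreover:*

1. *If $\epsilon(t)\to0$, as it does for every constant $\lambda$, then $X^*$ is bilevel stationary. Hence $0\in\partial f(X^*)$.*
2. *If $\epsilon(t)\to\epsilon_\infty>0$, then $0\in\partial f(X^*)+\epsilon_\infty\partial\Psi(X^*)$.*

For the stochastic algorithm we assume smoothness.

**Assumption 1.** The loss $f$ is $C^2$ and locally definable, and $\mathbb E\nabla f_\xi=\nabla f$. Whenever all block norms lie in $[\frac12,\frac32]$, we have $\|\nabla^2f\|\le L$ and, almost surely, $\|\nabla f_\xi\|\le L$.

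**Theorem 3.** *Consider Algorithm 1 under Assumption 1, and let $t_k:=1+\sum_{i<k}h_i$. For every $\lambda>0$ and $W^1\in\Omega$, almost surely $t_k\asymp k$, and $X^k:=\lambda t_kW^k$ has finite length and converges to a bilevel stationary point $X^*$.*

We finally turn to the zero pattern. The active manifold at $X^*$ is
$$\mathcal M:=\{W:W_I=0\text{ for all }I\in\mathcal G_0\},\qquad\mathcal G_0:=\{I\in\mathcal G:X^*_I=0\}.$$
Standard identification results do not apply, because the force $\epsilon\,\partial\psi$ that holds a group at zero vanishes in the limit. Nondegeneracy has to be imposed on (6) instead.

**Theorem 4.** *In the setting of Theorem 3, consider the event that the limit $X^*$ satisfies the following two conditions.*

1. *Regularity: near $X^*$ we have $f=f(X^*)+\frac12\|R\|^2$ for a $C^1$ map $R$, and the restriction of $DR(X^*)$ to $\mathcal M$ is surjective.*
2. *Nondegeneracy: $-DR(X^*)^\top y^*\in\operatorname{relint}\partial\Psi(X^*)$ for some $y^*$.*

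*Almost surely on this event, the zero groups of $W^k$ are exactly those of $X^*$ for all large $k$. Moreover, $t_kR(X^k)\to y^*$, so $f(W^k)-f(X^*)=O(k^{-2})$.*

## 4 Applications in Deep Learning

### 4.1 Structured Sparsity

Take the filters as blocks and the input channels as groups. The loss is exactly invariant under weight normalization. It is also invariant under batch normalization when the stabilizer added to the variance is proportional to $\|W_b\|^2$ (Arora et al., 2019). A constant stabilizer gives only approximate invariance and is not covered.

Networks built from these layers, ReLU, max pooling and skip connections have a locally Lipschitz, locally definable cross-entropy loss on finite data. This remains true after averaging over minibatches, crops and flips. Theorem 2 thus covers VGG and ResNet architectures, with weight decay on $W_0$. With analytic activations and bounded inputs, the loss is analytic under any bounded augmentation, and Theorem 3 applies.

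Two consequences follow for constant $\lambda$.

First, *regularization need not cost any training loss*. By Lemma 1(c) and invariance, $f$ has finitely many critical values below any level, and $F$ decreases along (4). If $F$ starts below the smallest nonoptimal critical value, the limit is exactly a global minimizer of $f$.

Second, *regularization removes only redundancy*. If no critical point of $f$ has a zero group, then every group is eventually nonzero, however large $\lambda$ is.

### 4.2 Unstructured Sparsity

For $\psi=\|\cdot\|_1$, minimizing $\Psi$ over the block norms gives
$$m+\sum_{b=1}^m\log\frac{\|W_b\|_1}{\|W_b\|_2}.$$
The convex penalty thus acts as the nonconvex Hoyer measure, which Yang et al. (2020) proposed to impose explicitly. With single weights as groups, the conditions of Theorem 4 are generic.

**Corollary 1.** *Let $f(W)=\frac12\|\mathcal N(W)-Y\|^2$, where the vector $\mathcal N(W)$ of network outputs is analytic and scale invariant. Let $\psi(W)=\sum_iw_i|W_i|$, the sum running over individual weights, and let Assumption 1 hold. For almost every $Y$ and, given $Y$, almost every $w>0$, the following holds almost surely: if $f(W^k)\to0$, then $W^k$ has the support of $X^*$ for all large $k$.*

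### 4.3 Regularization Schedules

By (5), the effective weight is the logarithmic derivative of the accumulated penalty. The schedule $\lambda(t)=t^p$ with $p>-1$ gives $\epsilon=(p+1)/t$. Even $\Lambda=\exp(t^q)$ with $0<q<1$ gives $\epsilon=qt^{q-1}\to0$. Among the schedules of Theorem 2, only exponential growth trades loss for sparsity in the limit.

Theorem 1 also applies without normalization. It gives convergence of every bounded subgradient trajectory of $f+t^{p}\psi$, for any real $p$ and any locally Lipschitz, locally definable $f$.

## 5 Conclusions

On a normalized network the regularized objective has no stationary point, yet norm-scaled training converges in direction. The limit is critical for the loss and stationary for a scale-free sparsity measure. Under nondegeneracy, its structure is identified in finite time.

The results are asymptotic and first order, and we report no experiments. We have not shown that the limit is a local minimizer of (6). We also leave open stochastic training on nonsmooth losses, and training with unscaled step sizes, where gradient noise can offset the shrinkage.

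# Appendices

## A Proofs

We use three standard facts (van den Dries & Miller, 1996).

- **Choice.** A definable family of nonempty sets has a definable selection.
- **Growth.** A definable function $\varphi$ of one variable is $C^1$ and monotone for large $t$. It is either eventually zero or satisfies $\varphi\sim ct^r$ and $t\varphi'/\varphi\to r$, for some $c\ne0$ and real $r$. If $\varphi$ is bounded, applying this to $\varphi-\lim\varphi$ gives $t\varphi'=O(t^{-\delta})$ for some $\delta>0$. The analogous statements hold at $0^+$.
- **Cells.** A definable planar set has a finite decomposition into cells on which given definable functions are $C^1$ and monotone in the second variable. Over large values of the first variable, the cells are graphs of definable functions and bands between them.

The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Proof of Lemma 1

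Consider a definable selection $t\mapsto(x,P,Q)(t)$, and write $G(t)=G(x(t),t)$. For large $t$, the chain rule gives
$$Q=tG'-t\langle P,x'\rangle.$$
By the growth property, $tG'=O(|G|)$ and $t\|x'\|=O(t^{-\delta})$. If $G(t)$ is bounded, then $tG'=O(t^{-\delta})$ as well. Thus (a) and (b) hold along each definable selection, with constants depending on it.

To make them uniform, let $S(t)\in[0,\infty]$ be the supremum of $|Q|/(1+|G|+\|P\|)$ at time $t$. Some definable selection has ratio at least $\min\{S(t)/2,t\}$. Hence $S$ is eventually bounded, which is (a).

For (b), the set of elements with $|G|,\|P\|\le M$ is either eventually empty or eventually nonempty. In the second case, use a selection attaining half the supremum of $|Q|$ over this set.

For (c), take $\beta$ from (b) with $M=|a|+1$, and define for $y>0$
$$\mu(y):=\inf\{\|P\|:\ |G(x,t)-a|=y\ge t^{-\beta/2}\}.$$
Suppose $\mu(y)=O(y)$ as $y\downarrow0$. Choose a definable curve $y\mapsto(x,t,P,Q)$ satisfying these constraints with $\|P\|\le Cy$. Along it, $t\geq y^{-2/\beta}$ tends monotonically to infinity as $y\downarrow0$. The chain rule and (b) give
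$$1\le Cy\|x'(y)\|+t^{-1-\beta}|t'(y)|.$$
The bounded definable curve $x$ has finite length. Integrating over $(0,y)$ therefore yields
$$y\le o(y)+t(y)^{-\beta}/\beta\le o(y)+y^2/\beta,$$
a contradiction.

By the growth property, $\mu(y)\ge y^\theta$ for small $y$ and some $\theta\in[\frac12,1)$. In the remaining case $|G-a|<t^{-\beta/2}$, we have $|G-a|^\theta\le t^{-\beta/4}$. This proves (c) with $\alpha=\beta/4$. ∎

### A.2 Proof of Theorem 1

*Step 1: small slopes occur only near finitely many levels.* For $y\in\Phi(K,t)$, put
$$\mu(t,y):=\frac1t+\inf\{\|p\|:(p,q)\in D(x,t),\ \Phi(x,t)=y\}.$$
Choose definably a point $\hat x(t,y)$ on this level and an element of the field there with $\|p\|\le\mu(t,y)$. For large $t$, cell decomposition cuts the compact set $\Phi(K,t)$ at definable levels $\ell_1(t)<\dots<\ell_N(t)$. Between consecutive levels, $\mu$ and all coordinates of $\hat x$ are $C^1$ and monotone in $y$.

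On each such interval, the curve $\hat x(t,\cdot)$ has length at most $n\operatorname{diam}K$, and the chain rule gives $1\le\mu\|\partial_y\hat x\|$ almost everywhere. Integrate from $y$ to the endpoint toward which $\mu$ does not increase. This gives
$$\min_i|y-\ell_i(t)|\le n\operatorname{diam}(K)\,\mu(t,y).$$

Set $G_i:=t(\Phi-\ell_i)$, $P:=tp$, and $Q_i:=G_i+t^2(q-\ell_i')$. The pairs $(P,Q_i/t)$ form a definable field for $G_i$, and we have shown that
$$\min_i|G_i|\le C(1+\|P\|). \tag{7}$$
If two levels differ by $O(1/t)$, discard one of them and enlarge $C$. We may then assume $t(\ell_{i+1}-\ell_i)\to\infty$ for all $i$.

*Step 2: descent relative to a nearby level.* From now on, primes denote derivatives along the trajectory with respect to $\log t$. Almost everywhere,
$$x'=-AP,\qquad G_i'\le-\kappa\|P\|^2+Q_i.$$
Call $i$ *near* if $|G_i|\le2\min_j|G_j|$. For such $i$, (7) and Lemma 1(a) give $|Q_i|\le C(1+\|P\|)$. This is at most $\frac\kappa2\|P\|^2$ when $\|P\|$ exceeds a fixed constant. Otherwise $P$ and $G_i$ are bounded, and Lemma 1(b) applies. So for some $\beta>0$ and almost every large $t$,
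$$G_i'\le-\tfrac\kappa2\|P\|^2+t^{-\beta}\quad\text{whenever $i$ is near.} \tag{8}$$

*Step 3: the nearest level stops changing.* Suppose $G_i+G_{i+1}$ vanishes at a late time. Both indices are near in a neighborhood of that time. There $\min_j|G_j|$ is close to $t(\ell_{i+1}-\ell_i)/2$, so $\|P\|$ is large by (7).

By (8), $G_i+G_{i+1}$ is strictly decreasing around each of its late zeros, so it has at most one of them. The nearest index is therefore eventually constant. Write $G$ for the corresponding function.

By (8), $G+t^{-\beta}/\beta$ is eventually nonincreasing. If $G\to-\infty$, then (7) and (8) give $G'\le-cG^2$. Then $(1/G)'\ge c$ while $1/G$ stays negative, which is impossible. Hence $G$ converges to some $a\in\mathbb R$.

*Step 4: finite length.* Take $\theta,\alpha$ from Lemma 1(c), decreasing $\alpha$ so that $2\alpha<\beta$. Let $E:=G-a+t^{-2\alpha}$ and $\zeta:=\|P\|+t^{-\alpha}$. By (8), eventually $E'\le-c\zeta^2$, so $E$ is positive and decreases to zero.

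Lemma 1(c) and $\theta\geq\frac12$ give $E^\theta\le2\zeta$. Consequently,
$$(E^{1-\theta})'\le-c\zeta\le-c\kappa\|x'\|.$$
Integrating proves the theorem. ∎

### A.3 Proof of Lemma 2

Work on a compact semialgebraic neighborhood in $\Omega$ of the given set. Applying Lemma 1(c) to $G=f$ and letting $t\to\infty$ recovers the classical inequality: for each $f^*\in\mathbb R$ there is $\theta\in[\frac12,1)$ such that
$$|f-f^*|^\theta\le\operatorname{dist}(0,\partial f)\quad\text{when $|f-f^*|$ is small.} \tag{9}$$
The critical values of $f$ thus have no accumulation point, so they are finite in number.

Fix one of them, $f^*$, and let $G:=t(f-f^*)+\Psi$. Consider a bilevel stationary point $X^*$ at this level, with its sequence from Definition 2. Then $\operatorname{dist}(0,\partial f(X^k))=O(1/t_k)$, so (9) gives $G(X^k,t_k)\to\Psi(X^*)$. By Lemma 1(c), each $a\in\mathbb R$ has a neighborhood containing no such value $\Psi(X^*)$ other than $a$. Compactness finishes the proof. ∎

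### A.4 Proof of Theorem 2

For $v\in\partial\psi(W)$ and $b\geq1$, we have
$$\langle v_b,W_b\rangle=\sum_{I:\,W_I\neq0}w_I\frac{\|W_{I\cap b}\|^2}{\|W_I\|}.$$
Therefore
$$\langle v_b,W_b\rangle\le\bar w\|W_b\|\ \text{ for every block},\qquad\langle v_b,W_b\rangle\ge\frac{\underline w}{\sqrt m}\|W_b\|\ \text{ for a largest block.} \tag{10}$$

By (3) and (5), the norms $\rho_b:=\|X_b\|$ satisfy $\dot\rho_b=\epsilon\rho_b(1-\langle v_b,X_b\rangle)$. By (10), $\rho_b$ increases when it is below $1/\bar w$, and $\max_b\rho_b$ decreases when it is above $\sqrt m/\underline w$. All these norms thus stay in a compact subset of $(0,\infty)$, and $\Psi(X)$ stays bounded.

Let $\Phi:=f+\epsilon\Psi$, with the field $(\partial f+\epsilon\partial\Psi)\times\{\dot\epsilon\Psi\}$. Along (5) we have $\frac d{dt}\Phi\le C|\dot\epsilon|$. The right side is integrable, because $\epsilon$ is bounded and eventually monotone. Hence $f(X)$ is bounded above, and $X_0$ is bounded.

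The solution remains in a compact subset of $\Omega$, so it is global. Theorem 1 gives finite length.

Write $\dot X=-A(X)p$. Then $\int\|p\|\,dt<\infty$, whereas $\int\epsilon\,dt=\infty$ because $\Lambda\to\infty$. So $p/\epsilon\to0$ along a sequence of times tending to infinity. If $\epsilon\to0$, this is Definition 2. Otherwise the claim follows from closedness of the subdifferential graphs. ∎

### A.5 Proof of Theorem 3

*Step 1: one round.* Write $h=h_k$, $\bar r_k:=\max_b\|W^k_b\|$, and $g^0:=\nabla f(U^0)$. The numbers $\gamma_j$ increase to $h$, and $\psi_k$ is $\lambda\bar w\bar r_k$-Lipschitz. By induction on $j$,
$$\|\tilde U^j-U^0\|\le h(L+\lambda\bar w\bar r_k)\le\tfrac14.$$
So Assumption 1 applies at all query points, and $W^{k+1}\in\Omega$.

Let $n_j$ be the part of $\bar g_j$ due to the noise $\nabla f_{\xi_i}(U^{i-1})-\nabla f(U^{i-1})$, and put $\nu_k:=\max_j\gamma_j\|n_j\|/h$. Since $\eta\le3h/(2T)$, each $\gamma_jn_j/h$ is a sum of at most $T$ martingale differences of norm at most $3L/T$. Azuma's inequality in each coordinate and a union bound give
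$$\Pr(\nu_k>k^{-4/3})\le Ck^3\exp(-ck^{1/3}).$$
Almost surely, $\nu_k=O(k^{-4/3})$. We fix such a path, and constants may now depend on it.

We claim the following for any $\epsilon\in[0,L]$. With
$$h':=h(1+h\epsilon),\qquad Z:=(1+h\epsilon)\tilde U^T-U^0,\qquad\sigma:=\nu_k+h\epsilon\|g^0\|+h\epsilon^2\sqrt m,$$
we have
$$U^0+Z=\operatorname{prox}_{h'\psi_k}\big(U^0-h'(g^0-\epsilon U^0+e)\big),\qquad\|e\|\le2L\|Z\|+2\sigma. \tag{11}$$

To prove this, put $V^j:=(1+\gamma_j\epsilon)\tilde U^j$, $\gamma_j':=\gamma_j(1+\gamma_j\epsilon)$, and $M:=\max_j\|V^j-U^0\|$. By homogeneity of $\psi_k$,
$$V^j=\operatorname{prox}_{\gamma_j'\psi_k}\big(U^0-\gamma'_j(g^0-\epsilon U^0+e_j)\big),\qquad e_j:=\bar g_j-g^0+\frac{\gamma_j\epsilon^2}{1+\gamma_j\epsilon}U^0.$$

Each query point has the form $V/s$, where $V$ is a convex combination of $U^0$ and the $V^j$, and $1\le s\le1+h\epsilon\le\frac98$. Each block of $V$ is within $\frac12$ of that of $U^0$, and $\nabla f(V/s)=s\nabla f(V)$. Hence
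$$\gamma_j'\|e_j\|\le h'\big(\tfrac98LM+\sigma\big)\le M/6+h'\sigma.$$

The length of an exact proximal gradient step is nondecreasing in the step size (Beck, 2017, Theorem 10.9). Comparing $V^j$ and $V^T$ with the exact steps by nonexpansiveness gives $M\le\|Z\|+M/3+2h'\sigma$. Thus
$$M\le\tfrac32\|Z\|+3h'\sigma. \tag{12}$$
Substituting this into $\|e_T\|\le\frac98LM+\sigma$ proves (11).

*Step 2: the block norms are of order $1/k$.* Take $\epsilon=0$ and $d_k:=\|\tilde U^T-U^0\|$. The descent lemma applied to (11) gives
$$F(W^{k+1})\le F(W^k)-\big(\tfrac1h-\tfrac L2\big)d_k^2+\|e\|d_k\le F(W^k)-4Ld_k^2+\nu_k^2/L. \tag{13}$$
The loss $f$ is bounded, by invariance and compactness. So $F(W^k)$ converges, $\sum d_k^2<\infty$, and $\bar r_k$ is bounded. In particular, $\inf h_k>0$ and $t_k\asymp k$.

For some $v\in\partial\psi(W^{k+1})$, we have $\tilde U^T-U^0=-h(\bar g_T+\lambda r\circ v)$. Together with (11) and (12), this gives for all $j\geq0$
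$$\|\nabla f(U^j)\|=O(d_k+\nu_k+\bar r_k),\qquad\|U^j-\tilde U^T\|=O(d_k+\nu_k). \tag{14}$$

Now expand $\|\tilde U^T_b\|^2-1=2\langle\tilde U_b^T-U_b^0,\tilde U_b^T\rangle-\|\tilde U_b^T-U_b^0\|^2$. Using $\langle\nabla_bf(U^j),U^j_b\rangle=0$ and (14), we obtain
$$\frac{\|W_b^{k+1}\|^2}{\|W_b^k\|^2}=1-2h_k\lambda\langle v_b,W_b^{k+1}\rangle+O(\nu_k+d_k^2+\bar r_kd_k). \tag{15}$$

Apply (10) to a largest block of $W^{k+1}$, and use $d_k\to0$. For large $k$, this gives $\bar r_{k+1}\le\bar r_k\exp(-c\bar r_k+\delta_k)$ with $\delta_k\geq0$ summable. Hence $1/\bar r_{k+1}\ge e^{-\delta_k}(1/\bar r_k+c)$, and $\bar r_k=O(1/k)$.

The whole error term in (15) is then summable. For large $k$, the upper bound in (10) gives
$$\frac1{\|W_b^{k+1}\|}\le\frac{1+\delta_k'}{\|W_b^k\|}+C$$
with $\delta'_k$ summable. So $\|W_b^k\|\ge c/k$, and $X^k$ stays in a compact subset of $\Omega$. Also, $f(X^k)$ and $F(W^k)$ have a common limit $f^*$.

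*Step 3: descent for the objective (2).* Define
$$\Phi_k:=f+\Psi/t_k,\qquad z_k:=t_k\|X^{k+1}-X^k\|,\qquad P_k:=\operatorname{dist}\big(0,t_k\nabla f(X^k)+\partial\Psi(X^k)\big).$$
For large $k$, use (11) with $\epsilon=1/t_k$, and put $\rho_b:=\|X_b^k\|$. Then $X^{k+1}=\rho\circ(U^0+Z)$, so $\|Z\|\asymp z_k/t_k$. Up to a constant,
$$\Phi_k(\rho\circ U)=f(U)-\epsilon\sum_b\log\|U_b\|+\psi_k(U).$$
The smooth part has gradient $g^0-\epsilon U^0$ at $U^0$, and its gradient is $(L+O(\epsilon))$-Lipschitz along the step. Thus (11) is an inexact proximal gradient step for this function.

By (14) and $d_k\le\|Z\|+O(\epsilon)$, we have $\sigma=O(\epsilon\|Z\|+\epsilon^{4/3})$. Since $1/h'>7L$, the descent lemma and the optimality condition of (11) give, for large $k$,
$$t_k^2\big(\Phi_k(X^{k+1})-\Phi_k(X^k)\big)\le-cz_k^2+Ct_k^{-2/3}, \tag{16}$$
$$P_{k+1}\le C(z_k+t_k^{-1/3}). \tag{17}$$
In (17) we also used $1/t_k-1/t_{k+1}=O(t_k^{-2})$.

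It follows that $\|\nabla f(X^{k+1})\|\le C(1+z_k)/t_k$. By (9), there is $\beta\in(0,\frac23]$ with
$$|f(X^{k+1})-f^*|\le Ct_k^{-1-\beta}(1+z_k^2). \tag{18}$$

*Step 4: finite length.* Let $G(X,t):=t(f(X)-f^*)+\Psi(X)$ and $G_k:=G(X^k,t_k)$. Since
$$G_{k+1}=t_k\big(\Phi_k(X^{k+1})-f^*\big)+h_k\big(f(X^{k+1})-f^*\big),$$
inequalities (16) and (18) yield, for large $k$,
$$G_{k+1}\le G_k-cz_k^2/t_k+Ct_k^{-1-\beta}.$$
By (13), $F(W^k)-f^*\ge-Ck^{-5/3}$. Hence $G_k=t_k(F(W^k)-f^*)-\sum_b\log\|X_b^k\|$ is bounded below, and it converges to some $a$.

Take $\theta,\alpha$ from Lemma 1(c) with $2\alpha<\beta$. Put $E_k:=G_k-a+t_k^{-2\alpha}$ and $\zeta_k:=z_k+t_k^{-\alpha}$. For large $k$ we have $E_k-E_{k+1}\ge c\zeta_k^2/t_k$, so $E_k>0$. Lemma 1(c) and (17) give $E_k^\theta\le C\zeta_{k-1}$. As in Attouch et al. (2013), concavity then gives
$$E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge\frac{c\,\zeta_k^2}{t_k\zeta_{k-1}}\ge c\Big(\frac{2\zeta_k}{t_k}-\frac{\zeta_{k-1}}{t_{k-1}}\Big).$$
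Summing shows that $\sum z_k/t_k<\infty$, which is finite length. Since $\sum1/t_k=\infty$, we also have $\liminf z_k=0$. By (17), the limit is bilevel stationary. ∎

### A.6 Proof of Theorem 4

We keep the notation of A.5. Write $\Psi=\Psi_0+\sum_{I\in\mathcal G_0}w_I\|X_I\|$, where $\Psi_0$ is smooth near $X^*$. Put
$$u:=-DR(X^*)^\top y^*-\nabla\Psi_0(X^*),\qquad y_k:=t_kR(X^k).$$
Nondegeneracy says that $u\perp\mathcal M$ and $\|u_I\|<w_I$ for all $I\in\mathcal G_0$.

The vector attaining $P_k$ has the form
$$DR(X^k)^\top(y_k-y^*)+v^k-u+o(1),$$
where $v^k\perp\mathcal M$ is a subgradient of the nonsmooth sum at $X^k$. Projecting onto $\mathcal M$ and using regularity gives
$$\|y_k-y^*\|\le CP_k+o(1). \tag{19}$$
It follows that $\|v^k-u\|\le CP_k+o(1)$. If $X^k\notin\mathcal M$, then $\|v^k_I\|=w_I$ for some $I\in\mathcal G_0$. So there is $c_0>0$ such that, for large $k$,
$$X^k\notin\mathcal M\quad\Longrightarrow\quad P_k\ge c_0. \tag{20}$$

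Theorem 3 gives $P_k\to0$ only along a subsequence. To obtain the full limit, we expand the objective one order further. Define
$$S(X):=\sum_{I\in\mathcal G_0}\big(w_I\|X_I\|-\langle u_I,X_I\rangle\big)\ge0,$$
$$\mathcal L(X):=\Psi_0(X)+\langle u,X\rangle+\langle y^*,R(X)\rangle,\qquad H(X,t):=\tfrac12\|tR(X)-y^*\|^2+tS(X).$$
Then $\nabla\mathcal L(X^*)=0$, and
$$t^2\big(f-f^*+\Psi/t\big)=H+t\mathcal L-\tfrac12\|y^*\|^2.$$

Since $X^k\to X^*$, we have $t_k|\mathcal L(X^{k+1})-\mathcal L(X^k)|=o(1)z_k$. Moreover,
$$\partial_tH=2t(f-f^*)-\langle y^*,R\rangle+S.$$
By (18), this is $o(1)(1+z_k^2)$ at $X^{k+1}$ for $t\in[t_k,t_{k+1}]$. With $H_k:=H(X^k,t_k)$, inequalities (16) and (17) therefore give
$$H_{k+1}\le H_k-cP_{k+1}^2+o(1). \tag{21}$$

If $X^k\in\mathcal M$, then $S(X^k)=0$, and (19) gives $H_k\le CP_k^2+o(1)$. Otherwise (20) applies. In both cases, $P_k^2\ge c\min\{1,H_k\}-o(1)$.

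Fix $\delta\in(0,1)$. For large $k$, (21) shows that $H_{k+1}>\delta$ implies $H_{k+1}\le H_k-c\delta$. Hence $H_k$ eventually enters $[0,\delta]$ and stays there. As $\delta$ is arbitrary, $H_k\to0$, and so $y_k\to y^*$.

Now (21) gives $P_k\to0$, and (20) gives $X^k\in\mathcal M$ for all large $k$. The groups outside $\mathcal G_0$ are eventually nonzero because $X^k\to X^*$. Finally, $W^k$ is a positive multiple of $X^k$. ∎

### A.7 Proof of Corollary 1

Partition $\Omega$ into finitely many sets $O$ on which the signs of all weights are constant. By Sard's theorem, almost every $Y$ is a regular value of every restriction $\mathcal N|_O$. For such $Y$, the regularity condition holds with $R=\mathcal N-Y$ at every point of zero loss, and each $\Gamma_O:=O\cap R^{-1}(0)$ is a manifold.

Fix $O$, with support $J$. On $O$, the function $\Psi$ is $-\sum_b\log\|X_b\|$ plus a linear function with coefficients $\pm w_i$, $i\in J$. Adding almost any linear function to a smooth function on an embedded manifold yields a Morse function (Guillemin & Pollack, 1974, §1.7). So for almost every $w_J$, the restriction of $\Psi$ to $\Gamma_O$ has countably many critical points.

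By regularity, each of these points has a unique multiplier $y^*$. The vector $u$ of A.6 is then determined without reference to the weights $w_i$, $i\notin J$. For almost every choice of those weights, $|u_i|\ne w_i$ for all $i\notin J$ at all of these points.

A bilevel stationary point in $\Gamma_O$ is one of these points and satisfies $|u_i|\le w_i$ for $i\notin J$. It is therefore nondegenerate, and Theorems 3 and 4 give the claim. ∎
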